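\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\dto}{\rightsquigarrow}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\point}{\,\cdot\,}

\begin{document}

\title[On the MLE for tame families]{On the maximum likelihood estimator for tame families of densities on the real line}
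\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
If the support of a density, or a point where it is not smooth, moves with the parameter, the limit law of the maximum likelihood estimator is usually derived one model at a time. We prove a limit theorem for all identifiable families of densities on the real line that are definable in an o-minimal structure. These include the families given by a finite formula in powers, exponentials, logarithms and case distinctions. Neither smoothness nor finite Fisher information is assumed. Off a parameter set of lower dimension, either the likelihood is unbounded, or its local maximizer converges at the optimal rate and is governed by an explicit sum of independent normal, fractional Brownian and Poisson terms. Where the family is continuously differentiable in quadratic mean with non-singular information, the estimator is efficient, and no parameter has to be excluded.
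\end{abstract}

\maketitle

\section{Introduction}

The large-sample theory of maximum likelihood was built for smooth models with a fixed support, and many models in daily use are not of this kind. The Generalized Extreme-Value (GEV) density with parameter $\theta=(\gamma,\mu,\sigma)$, $\gamma\neq0$, is
\begin{equation}
\label{eq:GEV}
  p_\theta(x)=\sigma^{-1}(1+\gamma z)^{-1/\gamma-1}\exp\{-(1+\gamma z)^{-1/\gamma}\}\,\ind(1+\gamma z>0),
  \qquad z=\frac{x-\mu}{\sigma},
\end{equation}
with the Gumbel density as its limit at $\gamma=0$. The endpoint $\mu-\sigma/\gamma$ moves with $\theta$. \citet{BS17} proved that the maximum likelihood estimator is asymptotically normal if $\gamma>-1/2$. Besides differentiability in quadratic mean, their argument needs a support condition, a Lipschitz condition and a preliminary rate, whose verification takes up most of their paper. It does not reach $\gamma\le-1/2$, where the Fisher information is infinite. They observe that no general theory seems to be available for families with varying support; see also the review by \citet{BM23}.

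What is known concerns singularities of a prescribed form. For a location parameter, cusps were treated by \citet{PR68} and power-law endpoints by \citet{W72,W74}. Chapters~V and~VI of \citet{IH81} give a systematic account of jumps and power singularities for a real parameter. Jumps with several parameters are studied in \citet{E77}, \citet{HP03} and \citet{CH04}. \citet{S85} allows one power-law endpoint together with smooth nuisance parameters, under a list of assumptions on second derivatives; \citet{BS17} question the uniformity in his proof. Among general results, that of \citet{LC70} obtains asymptotic normality from Hellinger differentiability when there is one parameter. The multiparameter theorems of \citet{IH81} rest on Kolmogorov's criterion and need an exponent larger than the number of parameters. This is a real restriction: the GEV family has three parameters, and for $\gamma<0$ its score has moments only of order less than $1/|\gamma|$.

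We show that a general theory does exist for real-valued observations. We assume that the model is identifiable and that $(\theta,x)\mapsto p_\theta(x)$ is \emph{tame}, that is, definable in an o-minimal structure. Tameness can be checked by looking at the formula. We make no assumption on the number, the shape or the motion of the singular points, on moments, or on the dimension of $\theta$. Theorem~\ref{thm:main} says that, off a parameter set of lower dimension, a moving pole is the only way in which local maximum likelihood can fail. In all other cases the estimator is rate-optimal, the likelihood ratio statistic has a limit law which the parametric bootstrap reproduces, and the limit is assembled from the processes found in the special cases above. The classical list of examples is thus complete. Theorem~\ref{thm:regular} adds that regular points are never exceptional: continuous differentiability in quadratic mean and non-singular information imply efficiency, with no support, Lipschitz or rate condition.

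We follow \citet{IH81} in studying the rescaled likelihood ratio process, and \citet{LC70} in expanding it in square roots of densities. That definable families are Vapnik--Chervonenkis (VC) classes is due to \citet{L92} and has been used for empirical processes by \citet{OQ15} and \citet{NWG26}. The VC property gives neither envelopes nor rates nor the shape of the limit. The main work here is to extract these from tameness as well.

Our results are local in the parameter and concern independent samples from the model itself. Consistency of a global maximizer is a separate matter, as is the approximation error of block maxima studied by \citet{DF19}. The restriction to the real line cannot be removed: Proposition~\ref{prop:plane} gives a bounded, continuous, tame family in the plane for which the conclusion fails at every parameter.

The results are stated in Section~\ref{sec:mle}. Section~\ref{sec:GEV} applies them to the GEV family and Section~\ref{sec:other} discusses other families. The geometric part of the proof is in Appendices~\ref{app:geo} and~\ref{app:profile}, and the probabilistic part in Appendices~\ref{app:rate} and~\ref{app:limit}.

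\section{Maximum likelihood estimator in a tame family}
\label{sec:mle}

An \emph{o-minimal structure} is a sequence of Boolean algebras of subsets of $\R,\R^2,\ldots$ that contains the semialgebraic sets, is stable under products and coordinate projections, and whose subsets of $\R$ are the finite unions of points and intervals. Its sets are called \emph{definable}, and so are functions with a definable graph. There is such a structure containing the exponential function and the restrictions of all analytic functions to compact cubes \citep{DM94}. Hence a density built from arithmetic operations, real powers, $\exp$, $\log$ and finitely many case distinctions is definable jointly in $(\theta,x)$. Locally in $\theta$, an analytic normalizing constant is allowed too.

Let $\Theta\subset\R^k$ be open and let $P_\theta$, $\theta\in\Theta$, have Lebesgue density $p_\theta$ on $\R$. The model is \emph{tame} if $(\theta,x)\mapsto p_\theta(x)$ is definable in some o-minimal structure. Each $p_\theta$ then has one-sided limits everywhere and finitely many discontinuities. We use the version
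\begin{equation}
\label{eq:version}
  p_\theta(x)=\max\{p_\theta(x-),p_\theta(x+)\},
\end{equation}
except at a \emph{pole}, where the maximum is infinite and we put $p_\theta(x)=0$. This version is again definable. Write $s_\theta=\sqrt{p_\theta}$, let $\norm{\point}$ be the norm of $L_2=L_2(\R)$, and let $H(\theta,\theta')=\norm{s_\theta-s_{\theta'}}$. The log-likelihood of an independent sample is $L_n(\theta)=\sum_{i=1}^n\log p_\theta(X_i)$. A \emph{maximum likelihood estimator over $U$} is any $\hat\theta_n\in U$ with $L_n(\hat\theta_n)\ge\sup_UL_n-o_\Prob(1)$.

The limits are built from two types of processes $Z$ on $\R$.
\begin{itemize}
\item \emph{Gaussian type}, of index $\alpha\in[1,2]$. Here $Z(t)=2B(t)-2|t|^\alpha$, where $B$ is a fractional Brownian motion with $B(0)=0$ and $\E\{B(t)-B(t')\}^2=|t-t'|^\alpha$. For $\alpha=2$, the process $B$ is linear.
\item \emph{Poisson type}, of index $\alpha\in[1,2)$. Let $\lambda(u)=c_\pm|u|^{\alpha-1}$ for $\pm u>0$, with $c_\pm\ge0$ such that $\lambda$ is not constant, and let $\lambda(0)=\max\lambda(0\pm)$. For a Poisson process $(u_i)$ with intensity $\lambda$, put
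\begin{equation}
\label{eq:poisson}
  Z(t)=\lim_{R\to\infty}\biggl[\sum_{|u_i|\le R}\log\frac{\lambda(u_i-t)}{\lambda(u_i)}-\int_{-R}^R\{\lambda(u-t)-\lambda(u)\}\diff u\biggr]\in[-\infty,\infty).
\end{equation}
The limit exists by Lemma~\ref{lem:Lambda}. If $\alpha=1$, we call $Z$ a \emph{jump term}.
\end{itemize}
Let $0\le d\le\min(k,m)$ and write $h=(h',h'')\in\R^d\times\R^{k-d}$. We consider processes
\begin{equation}
\label{eq:Lambda}
  \Lambda(h)=\sum_{j=1}^mZ_j(v_j^Th')+\xi^Th''-\tfrac12h''^TJh''.
\end{equation}
Here each $Z_j$ is of one of the two types, $v_1,\ldots,v_m\in\R^d$ include the $d$ coordinate vectors, $J$ is positive definite, $\xi\sim N_{k-d}(0,J)$, and $Z_1,\ldots,Z_m,\xi$ are independent. Let $\Ac$ be the set of maximizers of $\Lambda$.

\begin{theorem}[General limit theorem]
\label{thm:main}
Let the model be tame and identifiable. There is a relatively closed definable set $\Theta_{\mathrm{ex}}\subset\Theta$ of dimension less than $k$ such that each $\theta_0\in\Theta\setminus\Theta_{\mathrm{ex}}$ satisfies one of the following.
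\begin{enumerate}[(A)]
\item For $\theta$ near $\theta_0$, the density $p_\theta$ has a pole at a point $a(\theta)$ with $\nabla a(\theta_0)\ne0$. For every neighbourhood $U$ of $\theta_0$, we have $\sup_UL_n=\infty$ with $P_{\theta_0}$-probability tending to one.
\item There exist a neighbourhood $U$ of $\theta_0$, a $C^1$ chart $\phi:U\to\R^k$, a process $\Lambda$ as in \eqref{eq:Lambda} with $\Ac$ almost surely non-empty and compact, and diagonal matrices $D_n$ with the following properties. The first $d$ entries of $D_n$ are $o(n^{-1/2})$ and regularly varying with indices in $[-1,-1/2]$, and the others equal $n^{-1/2}$. Let the sample be drawn from $P_{\theta_n}$, where $\theta_n\in U$ and $H(\theta_n,\theta_0)=O(n^{-1/2})$; for instance, $\theta_n=\theta_0$. Then
\begin{equation}
\label{eq:LR}
  \sup\nolimits_UL_n-L_n(\theta_n)\dto\max\Lambda .
\end{equation}
Every maximum likelihood estimator over $U$ satisfies $H(\hat\theta_n,\theta_n)=O_\Prob(n^{-1/2})$. The sequence $\hat h_n=D_n^{-1}\{\phi(\hat\theta_n)-\phi(\theta_n)\}$ is tight and
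\begin{equation}
\label{eq:argmax}
  \limsup_{n\to\infty}\Prob(\hat h_n\in F)\le\Prob(\Ac\cap F\ne\emptyset)\qquad\text{for all closed }F\subset\R^k.
\end{equation}
If there is no jump term, or if $m=d$, then $\Ac$ is almost surely a single point, so that $\hat h_n\dto\operatorname{argmax}\Lambda$.
\end{enumerate}
\end{theorem}

If each $p_\theta$ is bounded, only (B) occurs. The set $U$ may be replaced by any smaller neighbourhood, so (B) covers every consistent global maximizer. The set $\Theta_{\mathrm{ex}}$ is a finite union of submanifolds of positive codimension. It is needed, as the family $N(\theta^3,1)$ at $\theta_0=0$ shows. The formulation \eqref{eq:argmax} is needed as well, since $\Ac$ is an interval for the uniform law on $[\theta,\theta+1]$.

No entry of $D_n$ can be improved locally uniformly by any estimator. Indeed, parameters that differ by $O(1)$ on the scale of $h$ are at Hellinger distance $O(n^{-1/2})$ by Lemma~\ref{lem:hellinger}, so no test separates them consistently. The component $\hat h_n''$ is always asymptotically $N_{k-d}(0,J^{-1})$. If all indices equal $2$, then $\Lambda$ is quadratic, $\hat h_n$ is asymptotically normal and $2\max\Lambda\sim\chi^2_k$. To use the likelihood ratio statistic, one need not know which case applies.

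\begin{corollary}[Bootstrap]
\label{cor:boot}
In case (B), let $Q_{n,\theta}$ be the law of $T_n(\theta)=2\{\sup_UL_n-L_n(\theta)\}$ under $P_\theta$. Under $P_{\theta_0}$, the law $Q_{n,\hat\theta_n}$ converges weakly, in probability, to the limit of $Q_{n,\theta_0}$. If $d<k$ and $0<\tau<1$, the set of $\theta$ for which $T_n(\theta)$ does not exceed the $\tau$-quantile of $Q_{n,\hat\theta_n}$ covers $\theta_0$ with probability tending to $\tau$.
\end{corollary}

\begin{proof}
Since \eqref{eq:LR} holds along all admissible sequences, it holds uniformly over $\{\theta\in U:\sqrt nH(\theta,\theta_0)\le M\}$. For large $M$, this set contains $\hat\theta_n$ with probability close to one. If $d<k$, the limit law has $\chi^2_{k-d}$ as a convolution factor and is therefore continuous.
\end{proof}

\begin{theorem}[Asymptotic normality at every regular point]
\label{thm:regular}
Let the model be tame. Suppose that $\theta\mapsto s_\theta\in L_2$ is continuously differentiable near $\theta_0$, with derivative $\frac12\dot\ell_\theta s_\theta$, and that $I_{\theta_0}=P_{\theta_0}\dot\ell_{\theta_0}\dot\ell_{\theta_0}^T$ is non-singular. Then (B) holds with $m=0$, and under $P_{\theta_0}$ every consistent maximum likelihood estimator over a neighbourhood of $\theta_0$ satisfies
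\[
  \sqrt n(\hat\theta_n-\theta_0)=I_{\theta_0}^{-1}\frac1{\sqrt n}\sum_{i=1}^n\dot\ell_{\theta_0}(X_i)+o_\Prob(1)\dto N_k(0,I_{\theta_0}^{-1}),\qquad n\to\infty.
\]
\end{theorem}

\subsection*{The source of uniformity}

Both theorems follow from one local description of the model: finitely many rigid shapes slide along the line, and the rest is differentiable in a strong sense. A \emph{profile} is a bounded definable function $f:\R\to[0,\infty)$ with compact support that is $C^1$ off the origin and satisfies $f(0)=\max f(0\pm)$. It is \emph{singular} unless it is continuous with $f'\in L_2$.

\begin{definition}
\label{def:ord}
A point $\theta_0$ of a tame model is \emph{ordinary} if there are $m\ge0$ singular profiles $f_j$, definable $C^1$ functions $a_j$ near $\theta_0$, and a definable $\dot r\in L_2^k$ such that:
\begin{enumerate}[(a)]
\item The points $a_j(\theta_0)$ are distinct, the gradients $\nabla a_j$ do not vanish, and each subfamily of these gradients has constant rank.
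\item The remainder in
\begin{equation}
\label{eq:expansion}
  s_\theta=s_{\theta_0}+\sum_{j=1}^m\bigl\{f_j(\point-a_j(\theta))-f_j(\point-a_j(\theta_0))\bigr\}+r_\theta
\end{equation}
satisfies
\begin{equation}
\label{eq:strong}
  \Bigl\lVert\sup_{|\theta-\theta_0|\le\eps}|r_\theta-(\theta-\theta_0)^T\dot r|\Bigr\rVert=o(\eps),\qquad\eps\downarrow0.
\end{equation}
\item We have $s_\theta(x)=f_j(x-a_j(\theta))+O(|\theta-\theta_0|)$, uniformly in $x$ near $a_j(\theta_0)$.
\item If $v\ne0$ and $v^T\nabla a_j(\theta_0)=0$ for all $j$, then $\norm{v^T\dot r}>0$.
\end{enumerate}
\end{definition}

The supremum in \eqref{eq:strong} stands inside the norm. The difference between this and a supremum outside the norm is the point raised by \citet{BS17} about \citet{S85}. In a tame model the stronger form comes for free.

\begin{proposition}
\label{prop:generic}
In a tame identifiable model, every point outside a relatively closed definable set of dimension less than $k$ is ordinary or satisfies (A).
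\end{proposition}

\begin{proposition}
\label{prop:regular}
Under the conditions of Theorem~\ref{thm:regular}, the point $\theta_0$ is ordinary, with $m=0$ and $\dot r=\frac12\dot\ell_{\theta_0}s_{\theta_0}$.
\end{proposition}

The first result uses that, near a typical parameter, $s_\theta$ and its derivatives are monotone in each coordinate of $\theta$ wherever $x$ is close to a singular point or to infinity, once the motion of that point is removed. Suprema are then controlled by the vertices of a cube. The second uses that, as $x$ runs through the line, the parameter that nearly attains the supremum in \eqref{eq:strong} runs through a bounded number of arcs of length $O(\eps)$. Along an arc one can integrate the Hellinger derivative, as in a model with one parameter.

The objects in (B) are read off from Definition~\ref{def:ord}. Put $\omega_j(t)=\norm{f_j(\point-t)-f_j}^2$ and let $\delta_{nj}$ be the smallest positive root of $n\omega_j(\delta)=1$. By Lemma~\ref{lem:profile}, the function $\omega_j$ is regularly varying at $0$ with an index $\alpha_j\in[1,2]$, we have $\delta_{nj}=o(n^{-1/2})$, and all ratios $\delta_{ni}/\delta_{nj}$ converge in $[0,\infty]$. The process $Z_j$ has index $\alpha_j$. It is of Poisson type if $\alpha_j<2$ and the expected number of observations within $\delta_{nj}$ of $a_j(\theta_0)$ is bounded, and then $\lambda_j(u)=\lim_nn\delta_{nj}f_j(\delta_{nj}u)^2$ for $u\neq0$. Otherwise it is of Gaussian type.

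Relabel so that $\delta_{nj}=O(\delta_{n,j+1})$. Let $j_1<\dots<j_d$ be the indices $j$ for which $\nabla a_j(\theta_0)$ is not in the span of the preceding gradients. Complete $(a_{j_1},\ldots,a_{j_d})$ by linear functions to a chart $\phi$ onto a small cube, and set
\[
  D_n=\operatorname{diag}(\delta_{nj_1},\ldots,\delta_{nj_d},n^{-1/2},\ldots,n^{-1/2}).
\]
By the rank condition, $a_j\circ\phi^{-1}$ depends only on the coordinates $i\le d$ with $j_i\le j$. For these $i$, let $v_{ji}=\partial_i(a_j\circ\phi^{-1})(\phi(\theta_0))\lim_n\delta_{nj_i}/\delta_{nj}$, and let the other entries of $v_j$ be zero. Finally, let $V$ consist of the last $k-d$ columns of the derivative of $\phi^{-1}$ at $\phi(\theta_0)$, and let $J=4V^T(\int\dot r\dot r^T)V$. This matrix is positive definite by~(d).

\begin{proposition}
\label{prop:limit}
At an ordinary point, (B) holds with these $\phi$, $D_n$ and $\Lambda$.
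\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:regular}]
Combine Proposition~\ref{prop:limit} with Propositions~\ref{prop:generic} and~\ref{prop:regular}, respectively. If $m=0$, we may take $\phi$ to be the identity, and Lemma~\ref{lem:approx} gives
\[
  L_n(\theta_0+h/\sqrt n)-L_n(\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nh^T\dot\ell_{\theta_0}(X_i)-\frac12h^TI_{\theta_0}h+o_\Prob(1),
\]
uniformly on compact sets. As $\hat h_n$ is tight, it differs by $o_\Prob(1)$ from the maximizer of this quadratic function.
\end{proof}

\section{Maximum likelihood estimator for the GEV family}
\label{sec:GEV}

The family \eqref{eq:GEV} is tame, and its whole range $\gamma>-1$ can now be treated in a few lines. The conclusions are those of \citet{BS17} for $\gamma_0>-1/2$ and those stated by \citet[Theorem~3]{S85} for $\gamma_0\le-1/2$.

\begin{proposition}
Every GEV parameter with $\gamma_0>-1$ is ordinary. If $\gamma_0>-1/2$, then $m=0$. Otherwise $m=d=1$ and $a_1(\theta)=\mu-\sigma/\gamma$. For $\gamma_0=-1/2$, the process $Z_1$ is of Gaussian type with index $2$, and $\delta_{n1}\asymp(n\log n)^{-1/2}$. For $-1<\gamma_0<-1/2$, it is of Poisson type with index $-1/\gamma_0$ and $c_+=0$, and $\delta_{n1}\asymp n^{\gamma_0}$.
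\end{proposition}

\begin{proof}
For $\gamma>-1/2$, the family is differentiable in quadratic mean with continuous non-singular information \citep[Proposition~3.2 and Appendix~B]{BS17}. As $\theta\to\theta_0$, the derivative of $s_\theta$ converges almost everywhere and its norm converges, so it converges in $L_2$. Proposition~\ref{prop:regular} applies.

For $-1<\gamma_0\le-1/2$, use the coordinates $a=\mu-\sigma/\gamma$, $\alpha=-1/\gamma$ and $c=(|\gamma|/\sigma)^\alpha$. Then $s_\theta(a+y)=(c\alpha)^{1/2}|y|^{(\alpha-1)/2}\exp(-c|y|^\alpha/2)\ind(y<0)$. Since $\alpha_0>1$, conditions (i) and (ii) of Lemma~\ref{lem:criterion} hold. The three partial derivatives of $\log p_\theta$ are of exact orders $1/|y|$, $\log(1/|y|)$ and $1$ as $y\uparrow0$, which gives (iii). Types and rates follow from Lemma~\ref{lem:profile}.
\end{proof}

Maximizers over a compact subset of $\{\gamma>-1\}$ with $\theta_0$ in its interior are consistent \citep[Proposition~3.1]{BS17}, so (B) applies to them. Since $d<3$, the local confidence regions of Corollary~\ref{cor:boot} have the correct asymptotic level at every $\gamma_0>-1$. For $\gamma_0<-1$, the endpoint is a moving pole.

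\section{Maximum likelihood estimators for other parametric families}
\label{sec:other}

Away from $\Theta_{\mathrm{ex}}$, applying Theorem~\ref{thm:main} amounts to locating the singular points. We give three examples.

Splice a two-parameter Weibull density below an unknown threshold to a Generalized Pareto tail above it. Suppose that the density jumps at the threshold and that the tail has shape $\gamma\in(-1,-1/2)$. Then $m=d=2$. The threshold is estimated at rate $n^{-1}$, the upper endpoint at rate $n^\gamma$ and the remaining coordinates at rate $n^{-1/2}$, and the three limits are independent.

The density proportional to $\exp(-|(x-\mu)/\sigma|^b)$, with all three parameters unknown and $b<1/2$, has a cusp of Gaussian type with index $2b+1$. The location is estimated at rate $n^{-1/(2b+1)}$, with the fractional Brownian limit that \citet{PR68} found for a pure location parameter.

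The density proportional to $\{(x-\mu)(1+\mu-x)\}_+^{\alpha-1}$, with $\mu$ and $\alpha\in(1,2)$ unknown, has two singular points that move together. Here $m=2$ and $d=1$, and the limit of $\hat\mu_n$ maximizes a sum of two independent processes of Poisson type.

In the plane, tameness no longer controls the maximum of the likelihood.

\begin{proposition}
\label{prop:plane}
Let $p_\theta(x,w)=s(x-\theta,w)^2$ on $\R^2$, where
\[
  s(x,w)=c\bigl\{e^{-x^2-|w|/2}+e^{-|w|/4}(1-|x|/b(w))_+\bigr\},\qquad b(w)=\exp(-e^{|w|}),
\]
and $c$ is the normalizing constant. This family is definable, identifiable, bounded, positive and continuous. For every $\theta_0$ and every neighbourhood $U$ of it, $\sup_UL_n-L_n(\theta_0)\ge\frac12\log\log n-1$ with $P_{\theta_0}$-probability tending to one.
\end{proposition}

\begin{proof}
Let $\theta_0=0$. Substituting $z=e^{|w|}$, we find, for small $t>0$,
\[
  H(t,0)^2\le Ct^2+C\int_1^\infty z^{-3/2}\min(e^{-z},t^2e^z)\diff z\le Ct\{\log(1/t)\}^{-3/2}.
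\]
With $t_n=(\log n)^{5/4}/n$, we thus have $nH(t,0)^2\to0$ uniformly in $0\le t\le t_n$. Mark the observation $(X_i,W_i)$ if $t_n/2\le X_i\le t_n$ and $e^{|W_i|}>\log n$. The number of marks is binomial with mean of order $(\log n)^{1/4}$. A marked observation has $X_i>b(W_i)$, so its own contribution to $L_n(X_i)-L_n(0)$ is at least $|W_i|/2\ge\frac12\log\log n$. Given this observation, the others together contribute less than $-1$ with probability $o(1)$, uniformly. By Markov's inequality, this happens for a vanishing fraction of the marks.
\end{proof}

\appendix

\section{Proofs of Propositions~\ref{prop:generic} and~\ref{prop:regular}}
\label{app:geo}

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. Limits, derivatives and suprema of definable functions are definable. We also use the following facts \citep{vdD98,DM96}.
\begin{enumerate}[(T1)]
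\item Off a finite set, a definable function of one variable is $C^2$, and it is monotone on each remaining interval. In particular, it has one-sided limits in $[-\infty,\infty]$. In a definable family, the number of intervals is bounded.
\item Let finitely many definable subsets of, and functions on, $\Theta\times\R$ be given. Remove a suitable closed definable set of dimension less than $k$ from $\Theta$. Over each of the finitely many remaining components, there are definable $C^2$ functions $a_1<\dots<a_l$ such that, on each of the $l+1$ open bands cut out by their graphs, the given functions are $C^2$ and the indicators of the given sets are constant.
\item A non-empty definable set $A$ satisfies $\dim(\bar A\setminus A)<\dim A$. A definable subset of $\R^k$ with empty interior has dimension less than $k$, and so has the boundary of any definable subset of $\R^k$.
\item A definable family of non-empty sets has a definable selection.
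\item A definable family of functions is a VC-subgraph class.
\end{enumerate}

\begin{lemma}
\label{lem:criterion}
Let the model be tame. Suppose that, near $\theta_0$, there are definable $C^1$ functions $a_1<\dots<a_l$ such that each subfamily of their gradients has constant rank and $(\theta,x)\mapsto s_\theta(x)$ is $C^1$ off their graphs. Put $F_j(\theta,y)=s_\theta(a_j(\theta)+y)$. Then $\theta_0$ is ordinary if the following hold, with $\theta$ ranging over a neighbourhood of $\theta_0$.
\begin{enumerate}[(i)]
\item For each non-constant $a_j$, both $F_j$ and $\nabla_\theta F_j$ are bounded for $y\ne0$ near $0$.
\item The function $\sup_\theta|\nabla_\theta s_\theta|$ is square-integrable near $\pm\infty$ and near each constant $a_j$.
\item There is no $v\ne0$ such that $v^T\nabla_\theta s_{\theta_0}=0$ off the points $a_j(\theta_0)$, and $v^T\nabla a_j(\theta_0)=0$ whenever $s_{\theta_0}$ is discontinuous at $a_j(\theta_0)$.
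\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi:\R\to[0,1]$ be a semialgebraic $C^1$ function with small support that equals $1$ near $0$. For the non-constant $a_j$, put $f_j=\chi F_j(\theta_0,\point)$ and $y_j=x-a_j(\theta)$. Summing over these $j$, we have
\[
  s_\theta(x)=\sum_jf_j(y_j)+\sum_j\chi(y_j)\{F_j(\theta,y_j)-F_j(\theta_0,y_j)\}+s_\theta(x)\Bigl\{1-\sum_j\chi(y_j)\Bigr\}.
\]
For all but finitely many $x$, the second and third terms are differentiable at $\theta_0$. The second has bounded support and is at most $C|\theta-\theta_0|$ in absolute value; by \eqref{eq:version}, this holds at $y_j=0$ too. The gradient of the third is dominated by a function in $L_2$, by (ii) and compactness. By dominated convergence, the increments of both terms have an expansion of the form \eqref{eq:strong}.

If $f_j$ is not singular, then
\[
  \sup_{|t|\le\eps}|f_j(y-t)-f_j(y)+tf_j'(y)|\le\int_{-\eps}^\eps|f_j'(y-u)-f_j'(y)|\diff u .
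\]
The right-hand side has norm $o(\eps)$, by continuity of translations in $L_2$. Such terms are absorbed into $r_\theta$ as well, and we retain the singular $f_j$. This gives (a), (b) and (c) of Definition~\ref{def:ord}. Let $v$ be orthogonal to the gradients of the retained $a_j$ at $\theta_0$. Then $v^T\dot r=v^T\nabla_\theta s_{\theta_0}$ almost everywhere. Each discontinuity of $s_{\theta_0}$ belongs to a constant or a retained $a_j$, so (iii) gives (d).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We remove finitely many closed definable sets of dimension less than $k$ from $\Theta$, and call the remaining points generic.

\smallskip\noindent\textit{Step 1: bands.} Apply (T2) to $s$ and $\{s>0\}$ to obtain $a_1<\dots<a_l$, and define $F_j$ as in Lemma~\ref{lem:criterion}. By (T3), the following are locally constant at generic points: the ranks of all subfamilies of the $\nabla a_j$; whether $F_j(\theta,0+)$ is infinite; whether $F_j(\theta,0-)$ is infinite; and whether these two limits agree.

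\smallskip\noindent\textit{Step 2: domination.} Apply (T2) again, to $\{y=0\}$ and to the sets on which $\partial_{\theta_i}F_j$, $\partial_{\theta_i}^2F_j$, $\partial_{\theta_i}s$ and $\partial_{\theta_i}^2s$ have a given sign. A generic $\theta_0$ is then the centre of a closed cube $S$ with the following property for some $y_0>0$. The derivatives of $F_j$ just listed have constant signs on $S\times(0,y_0)$ and on $S\times(-y_0,0)$, and those of $s$ have constant signs on $S\times(1/y_0,\infty)$ and on $S\times(-\infty,-1/y_0)$.

Let $F$ be $F_j$ or $s$ on one of these sets. It is monotone in each $\theta_i$, so
\begin{equation}
\label{eq:vertices}
  \min_\vartheta F(\vartheta,y)\le F(\theta,y)\le\max_\vartheta F(\vartheta,y),\qquad\theta\in S,
\end{equation}
where $\vartheta$ runs through the vertices of $S$. Moreover, $|\partial_{\theta_i}F|$ is monotone in $\theta_i$. Integrating in the direction in which it increases, and using $F\ge0$, we get $|\partial_{\theta_i}F(\theta,y)|\le C\max_\vartheta F(\vartheta,y)$ on the concentric cube of half the size. Each $F(\vartheta,\point)$ is square-integrable, being a piece of a translate of $s_\vartheta$. This proves (ii) of Lemma~\ref{lem:criterion}. It also proves the bounds in (i) for each $a_j$ that is not a pole.

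\smallskip\noindent\textit{Step 3: non-degeneracy.} The set of points at which (iii) fails is definable. Suppose that it has interior points. By (T4) and (T2), there is a $C^1$ field $v(\theta)$ of unit vectors violating (iii) on some ball of generic points. Let $\theta(t)$ be an integral curve. After shrinking the time interval, each $a_j(\theta(t))$ is constant or strictly monotone, and it is constant if $a_j$ is a discontinuity. At the other $a_j$, the function $s$ is jointly continuous, by Step~2. Thus, for all but finitely many $x$, the map $t\mapsto s_{\theta(t)}(x)$ is continuous and has derivative zero off a finite set. Hence $P_{\theta(t)}$ is constant, contradicting identifiability. By (T3), condition (iii) holds generically. So a generic point is ordinary unless some non-constant $a_j$ is a pole.

\smallskip\noindent\textit{Step 4: moving poles.} Suppose that $\nabla a_j(\theta_0)\neq0$ and, say, $F_j(\theta_0,0+)=\infty$. Let $\theta(t)=\theta_0+t\nabla a_j(\theta_0)$. The $P_{\theta_0}$-mass of $(a_j(\theta_0),a_j(\theta(t)))$, divided by $t$, tends to infinity as $t\downarrow0$. So there are $t_n=o(1/n)$ such that, with probability tending to one, $a_j(\theta(t))$ meets an observation before time $t_n$. Also with probability tending to one, no observation lies within $Ct_n$ of any $a_i(\theta_0)$ on a side where the limit of $p_{\theta_0}$ is finite.

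On these events, let $\tau\in(0,t_n]$ be the first time at which some $a_i(\theta(t))$ meets an observation. Before time $\tau$, each observation stays in its band, on which $s>0$. As $t\uparrow\tau$, the density at an observation that is not met has a positive limit. The density at an observation that is met tends to infinity, by Step~1 and the lower bound in \eqref{eq:vertices}. This proves (A).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
By (T1), the one-sided difference quotients of $s_\theta(x)$ along the axes have pointwise limits at $\theta_0$. These give a definable version $\dot r$ of the $L_2$-derivative. Put $e_\theta=s_\theta-s_{\theta_0}-(\theta-\theta_0)^T\dot r$ and $\bar e_\eps=\sup_{|\theta-\theta_0|\le\eps}|e_\theta|$. On the ball $|\theta-\theta_0|\le\eps$, the $L_2$-derivative of $e_\theta$ has norm at most $\eta(\eps)$, where $\eta(\eps)\to0$. It suffices to show that $\norm{\bar e_\eps}\le C\eps\eta(\eps)$.

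For $M>0$, use (T4) to choose $\vartheta(x)$ in this ball, definably in $(\eps,M,x)$, such that
\[
  |e_{\vartheta(x)}(x)|\ge\min\{M,\bar e_\eps(x)/2\}.
\]
By (T1), the line splits, up to a finite set, into open intervals $I$ on which all coordinates of $\vartheta$ are $C^1$ and monotone. Their number is bounded independently of $\eps$ and $M$, and $\int_I|\vartheta'|\le2k\eps$. Fix $t_0\in I$ and define the element
\[
  G_I=|e_{\vartheta(t_0)}|+\int_I\Bigl|\frac{\mathrm d}{\mathrm dt}e_{\vartheta(t)}\Bigr|\diff t
\]
of $L_2$. Then $\norm{G_I}\le(2k+1)\eps\eta(\eps)$. For almost every $x$, we have $F(t,x):=|e_{\vartheta(t)}(x)|\le G_I(x)$ for all rational $t\in I$. Hence $F(x\pm,x)\le G_I(x)$ for almost every $x\in I$.

It remains to reach the diagonal. By \eqref{eq:version}, $F(x,x)\le\max F(x,x\pm)$ whenever $s_{\theta_0}$ and $\dot r$ are continuous at $x$. Consider the graph of $F/(1+F)$ over $\{t<x\}\cap I^2$. By (T3), its frontier has dimension at most one, so the set of cluster values of $F$ is finite at all but finitely many diagonal points. By (T2), all but finitely many diagonal points are the centre of a half-disc on which $F$ is continuous, so that the cluster set is also connected. At such points, $F$ has a limit within $\{t<x\}$, whence $F(x,x+)=F(x-,x)$. Likewise, $F(x,x-)=F(x+,x)$. Therefore $\min(M,\bar e_\eps/2)\le G_I$ almost everywhere on $I$. Sum over the intervals and let $M\to\infty$.
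\end{proof}

\section{Singular profiles}
\label{app:profile}

Let $f$ be a singular profile, let $\omega(t)=\norm{f(\point-t)-f}^2$, and put
\[
  K(y)=y|f'(y)|+y|f'(-y)|+|f(y)-f(-y)|,\qquad y>0 .
\]
By (T1), $f$ is monotone on either side of $0$, locally, so $f'$ is integrable and $yf'(\pm y)\to0$. Hence $K$ is bounded. It is positive near $0$, for otherwise $f$ would be constant there. Again by (T1), the ratio $yK'(y)/K(y)$ has a limit $\beta$ as $y\downarrow0$. Boundedness gives $\beta\ge0$, and $\beta>1/2$ would make $f$ non-singular. So $K$ is regularly varying with index $\beta\in[0,1/2]$. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem freely \citep[Section~1.5]{BGT87}.

We say that $f$ is of \emph{Poisson type} if $\beta<1/2$ and the limit of $\{f(y)+f(-y)\}/K(y)$ is finite, and of \emph{Gaussian type} otherwise. The lemma below shows that this agrees with the description in Section~\ref{sec:mle}. A profile of Gaussian type with $\beta=0$ is called \emph{Brownian}. It is continuous, since $K(y)\to0$. An example is $1-1/\log(1/|y|)$ near $0$. Brownian profiles need separate care, because their translates may have an envelope that is much larger than their $L_2$-distances. For such profiles, we define the \emph{spike}
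\begin{equation}
\label{eq:spike}
  \kappa_\eta=-\int_0^\eta f'(z)\ind_{[0,z)}\diff z+\int_0^\eta f'(-z)\ind_{(-z,0)}\diff z .
\end{equation}
Thus $f-\kappa_\eta$ equals $f(\eta)$ on $[0,\eta)$, equals $f(-\eta)$ on $(-\eta,0)$, and equals $f$ elsewhere.

\begin{lemma}
\label{lem:profile}
Let $\alpha=2\beta+1$, let $\delta_n\to0$ satisfy $n\omega(\delta_n)=1$, and put $\psi_n(u)=\sqrt{n\delta_n}f(\delta_nu)$.
\begin{enumerate}[(a)]
\item As $t\downarrow0$, we have $\omega(t)\sim ctK(t)^2$ if $\alpha<2$, and $\omega(t)\sim t^2\int_{|y|>t}f'^2$ if $\alpha=2$. The function $\omega$ is regularly varying with index $\alpha$, and $\omega(t)/t^2\to\infty$. For any two singular profiles, the ratio of their sequences $\delta_n$ converges in $[0,\infty]$.
\item Fix $M,\eps>0$. Let $\bar f=f-\kappa_{\eps\delta}$ if $f$ is Brownian and $\bar f=f$ otherwise, and let $G_\delta=\sup_{|t|\le M\delta}|\bar f(\point-t)-\bar f|$. As $\delta\downarrow0$, we have $\norm{G_\delta}^2=O(\omega(\delta))$. Outside any fixed neighbourhood of $0$, the function $G_\delta$ is $O(\delta)$, both uniformly and in $L_2$. If $\alpha<2$, there is $b>1/2$ such that
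\begin{equation}
\label{eq:envelope}
  G_\delta(\delta u)\le CK(\delta)(1+|u|)^{-b}.
\end{equation}
If $f$ is of Gaussian type, then $\int_{\{G_\delta>\eta f\}}G_\delta^2=o(\omega(\delta))$ for every $\eta>0$.
\item If $f$ is of Poisson type, the functions $\psi_n^2$ are uniformly bounded on compact sets. They converge, locally uniformly on $\R\setminus\{0\}$, to an intensity $\lambda$ as in \eqref{eq:poisson}, and $\limsup\psi_n(u_n)^2\le\lambda(0)$ if $u_n\to0$.
\item If $f$ is Brownian, then $\psi_n-\psi_n(1)$ converges, locally uniformly on $\R\setminus\{0\}$ and locally in $L_2$, to a function $\psi$ that is affine in $\log|u|$ on each half-line. Moreover, $\psi_n(\point-t)-\psi_n\to\psi(\point-t)-\psi$ in $L_2$, locally uniformly in $t$. Finally, $\sqrt{n\delta_n}\,\kappa_{\eps\delta_n}(\delta_nu)\to\kappa^\circ(u/\eps)$ in $L_2$, where $\kappa^\circ$ is a multiple of $\log_+(1/|u|)$ on each half-line.
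\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_\delta(u)=\{f(\delta u)-f(\delta)\}/K(\delta)$. By (T1), the quantities $\varphi_\delta'(\pm1)$ and $\varphi_\delta(-1)$ have limits $e_\pm$ and $e_0$, and $|e_+|+|e_-|+|e_0|=1$. By regular variation, $\varphi_\delta'(\pm u)\to e_\pm u^{\beta-1}$ locally uniformly in $u>0$. So $\varphi_\delta$ converges, locally uniformly off $0$, to a non-constant function $\varphi$ that is monotone on each half-line. Potter's bounds and the boundedness of $K$ give, for each $\eta>0$ and small $\delta$,
\begin{equation}
\label{eq:potter}
  |u\varphi_\delta'(u)|\le K(\delta|u|)/K(\delta)\le C\max(|u|^{\beta-\eta},|u|^{\beta+\eta}),\qquad u\ne0 .
\end{equation}
On compact sets, $\varphi_\delta$ is therefore uniformly bounded if $\beta>0$, and is $O(|u|^{-\eta})$ if $\beta=0$. The claim on $G_\delta$ away from $0$ holds because $f$ is $C^1$ there and has compact support.

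\smallskip\noindent\textit{Case $\beta<1/2$.} Take $\eta$ so small that $b=1-\beta-\eta>1/2$. For $|t|\le M$ and $|u|\ge2M+2$, inequality \eqref{eq:potter} gives $|\varphi_\delta(u-t)-\varphi_\delta(u)|\le C|u|^{-b}$. Also, $\varphi_\delta\to\varphi$ locally in $L_2$. Hence $\varphi_\delta(\point-t)-\varphi_\delta\to\varphi(\point-t)-\varphi$ in $L_2$, locally uniformly in $t$. Taking $t=1$, we obtain $\omega(\delta)\sim c\delta K(\delta)^2$, where $c>0$ because $\varphi$ is not periodic. In particular, $\sqrt{n\delta_n}K(\delta_n)\to c^{-1/2}$, and (d) follows.

Let $f$ be of Poisson type. The ratios $f(\pm y)/K(y)$ have finite limits, so $\psi_n(\pm u)^2\to c_\pm u^{2\beta}$ for $u>0$, locally uniformly. To the right of $0$, the function $f$ is non-decreasing or has a positive limit. In both cases, $\sup_{0<u\le u_0}\psi_n(u)\le\{1+o(1)\}\psi_n(u_0)$ for each $u_0>0$. The same holds on the left, and (c) follows.

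We now know that $\varphi_\delta$ is uniformly bounded on compact sets unless $f$ is Brownian. In that case, it is so after removal of the spike. This proves \eqref{eq:envelope} and hence the bound on $\norm{G_\delta}$. If $f$ is of Gaussian type, then $f(\delta u)/K(\delta)\to\infty$ for all $u\ne0$, since $|f(y)-f(-y)|\le K(y)$. The last claim of (b) follows from \eqref{eq:envelope} by dominated convergence.

\smallskip\noindent\textit{Case $\beta=1/2$.} Here $f$ is continuous, so $\Phi(\delta)=\int_{|y|>\delta}f'^2\to\infty$. If $e_+=e_-=0$, then $|f(y)-f(-y)|=o(\int_0^yK(z)z^{-1}\diff z)=o(K(y))$, which contradicts $|e_0|=1$. Hence $-\Phi'(y)\sim cK(y)^2/y^2$. By Karamata's theorem, $\Phi$ is slowly varying and $K(\delta)^2/\delta=o(\Phi(\delta))$. We claim that
\begin{equation}
\label{eq:linear}
  \Bigl\lVert\sup_{|t|\le M\delta}|f(\point-t)-f+tf'\ind_{\{|y|>\delta\}}|\Bigr\rVert^2=o(\delta^2\Phi(\delta)).
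\end{equation}
Let $\eta>0$. If $R$ is large and $y_1$ is small, the supremum is at most $\eta\delta K(|y|)/|y|$ for $R\delta<|y|<y_1$, by the locally uniform convergence of $\varphi_{|y|}'$. This range contributes at most $C\eta^2\delta^2\Phi(\delta)$. The ranges $|y|\le R\delta$ and $|y|\ge y_1$ contribute $O(\delta K(\delta)^2)$ and $O(\delta^2)$. This proves \eqref{eq:linear}, which yields $\omega(\delta)\sim\delta^2\Phi(\delta)$ and the bound on $\norm{G_\delta}$.

On each side of $0$, either $|yf'(y)|\le Cf(y)$ near $0$, or $f'$ is bounded. Indeed, if $yf'(y)/f(y)$ is unbounded, it tends to $+\infty$ because $f$ is bounded; then $f(y)=O(y^2)$ and $f'(y)\to0$. The set $\{\delta|f'|>\eta f\}$ is thus contained in the union of $\{|y|\le C\delta/\eta\}$ and a fixed set on which $f'$ is square-integrable. By slow variation, it contributes $o(\Phi(\delta))$ to $\Phi(\delta)$. Together with \eqref{eq:linear}, this completes (b).

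\smallskip\noindent\textit{Two profiles.} The ratio $\omega_1(t)/\omega_2(t)$ has a limit in $[0,\infty]$. This is clear if the indices differ. If they agree, it follows from the two formulas for $\omega$, from (T1) and, for $\alpha=2$, from l'H\^opital's rule. So $\omega_2(\delta_{n2})/\omega_2(\delta_{n1})=\omega_1(\delta_{n1})/\omega_2(\delta_{n1})$ has a limit. Since $\omega_2$ has a positive index, so has $\delta_{n2}/\delta_{n1}$.
\end{proof}

\section{Rate of convergence}
\label{app:rate}

From now on, $\theta_0$ is ordinary and $U$ is a sufficiently small neighbourhood of it. Put
\[
  \rho(\theta)^2=|\theta-\theta_0|^2+\sum_{j=1}^m\omega_j\bigl(a_j(\theta)-a_j(\theta_0)\bigr).
\]

\begin{lemma}
\label{lem:hellinger}
We have $c\rho(\theta)\le H(\theta,\theta_0)\le C\rho(\theta)$ on $U$.
\end{lemma}

\begin{proof}
Let $t_j=a_j(\theta)-a_j(\theta_0)$. Outside any fixed neighbourhood of $a_j(\theta_0)$, the $j$th term of the sum in \eqref{eq:expansion} has norm $O(|t_j|)=o(\omega_j(t_j)^{1/2})$. After normalization, these terms are therefore asymptotically orthogonal to each other and to every fixed function in $L_2$. Hence
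\[
  H(\theta,\theta_0)^2=\sum_j\omega_j(t_j)+\norm{(\theta-\theta_0)^T\dot r}^2+o(\rho(\theta)^2),\qquad\theta\to\theta_0 .
\]
Now use $\omega_j(t_j)\ge t_j^2$, together with the bound $\sum_j|v^T\nabla a_j(\theta_0)|^2+\norm{v^T\dot r}^2\ge c|v|^2$ that follows from Definition~\ref{def:ord}(d).
\end{proof}

Let the sample come from $P_{\theta_n}$, where $\rho(\theta_n)=O(n^{-1/2})$. Write $s_*=s_{\theta_n}$ and
\[
  W_n(g)=\sum_{i=1}^n\frac{g(X_i)}{s_*(X_i)}-n\int gs_*,\qquad g\in L_2 .
\]
This variable is centred, with variance at most $n\norm g^2$. Let $\mathcal G$ be a definable subfamily of a fixed definable family; the subfamily may depend on $n$. By (T5) and the maximal inequality for VC classes \citep[Theorems~2.6.7 and~2.14.1]{VW96},
\begin{equation}
\label{eq:VC}
  \E\sup_{g\in\mathcal G}|W_n(g)|\le C\sqrt n\,\Bigl\lVert\sup_{g\in\mathcal G}|g|\Bigr\rVert ,
\end{equation}
where $C$ depends only on the model and the fixed family. Suprema over definable families are definable, hence measurable. Elsewhere, probabilities are outer ones where necessary.

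For the spikes, \eqref{eq:VC} is too crude. We use a one-sided bound instead.

\begin{lemma}
\label{lem:spike}
Let $f=f_j$ be Brownian. For small $\delta$, for $0<\eta\le\delta$, for $a$ near $a_j(\theta_0)$ and for large $n$,
\[
  \E\sup_{|t|\le\delta}\bigl\{W_n\bigl(\kappa_\eta(\point-a-t)\bigr)\bigr\}_+\le C\int_{-\eta}^\eta|f'|+C\sqrt n\,K(\eta)(\delta\eta)^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $w(I)=W_n(\ind_I)$. All intervals below lie in $[a-6\delta,a+6\delta]$. A non-negative random variable $Y$ satisfies $\E e^{-x(Y-\E Y)}\le e^{x^2\E Y^2/2}$ for $x\ge0$. Hence $\Prob(-w(I)>x)\le\exp\{-x^2/(2n|I|)\}$ and $\E(-w(I))_+^4\le C(n|I|)^2$. The maximum of $(-w)_+$ over the $O(\delta/l)$ dyadic intervals of length $l$ thus has mean at most $C\sqrt n(\delta l)^{1/4}$. An open interval is a disjoint union of dyadic ones, at most two of each length, and adding an endpoint cannot decrease $w$. Summing over the lengths gives
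\begin{equation}
\label{eq:lower}
  \E\sup_{|I|\le z}(-w(I))_+\le C\sqrt n(\delta z)^{1/4},\qquad z\le2\delta .
\end{equation}
If $f(0)=0$, then $f$ is non-decreasing in $|y|$ on each side of $0$, so all weights in \eqref{eq:spike} are non-positive. Integrating \eqref{eq:lower} against $|f'(\pm z)|\le K(z)/z$ proves the lemma in this case.

If $f(0)>0$, then $1/C_0\le s_*\le C_0$ near $a_j(\theta_0)$ for some $C_0$, by Definition~\ref{def:ord}(c). For an interval $I'$ of length $2z$, we claim that $\E(w(I')-C_0)_+^4\le C(nz)^2$. If $nz\ge1$, this follows from $\E w(I')^4\le C\{(nz)^2+nz\}$. If $nz<1$, use $w(I')-C_0\le C_0(N-1)$, where the number $N$ of observations in $I'$ is binomial with mean $O(nz)$. Each interval of length at most $z$ is obtained from one of the $O(\delta/z)$ intervals $[iz,(i+2)z]$ by removing two intervals. With \eqref{eq:lower}, this yields
\[
  \E\sup_{|I|\le z}|w(I)|\le C_0+C\sqrt n(\delta z)^{1/4},\qquad z\le\delta.
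\]
Integrate as before.
\end{proof}

\begin{lemma}[Rate of convergence]
\label{lem:rate}
For large $M$,
\[
  \limsup_{n\to\infty}\Prob\bigl[\sup\{L_n(\theta):\theta\in U,\ \sqrt n\rho(\theta)>M\}\ge L_n(\theta_n)-1\bigr]\le C/M .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\label{eq:modulus}
  \E\sup_{\theta\in U,\ \rho(\theta)\le x}W_n(s_\theta-s_{\theta_0})\le C(1+\sqrt nx),\qquad x>0 .
\end{equation}
The supremum is non-negative, and we bound the terms of \eqref{eq:expansion} separately. For $r_\theta$, use \eqref{eq:strong} and \eqref{eq:VC}. For the $j$th term, let $\delta$ be the supremum of $|a_j(\theta)-a_j(\theta_0)|$ over the range of $\theta$, so that $\omega_j(\delta)\le x^2$. Apply \eqref{eq:VC} and Lemma~\ref{lem:profile}(b) with $M=\eps=1$. If $f_j$ is Brownian, two spikes remain. The moving one is handled by Lemma~\ref{lem:spike} with $\eta=\delta$. The fixed one has variance at most $n\norm{\kappa_\delta}^2\le Cn\delta K(\delta)^2\le Cnx^2$, by \eqref{eq:potter}. This proves \eqref{eq:modulus}.

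From $\log y\le2(\sqrt y-1)$, we obtain
\[
  L_n(\theta)-L_n(\theta_n)\le2W_n(s_\theta-s_{\theta_0})+2W_n(s_{\theta_0}-s_*)-nH(\theta,\theta_n)^2 .
\]
The middle term has bounded variance. On the shell $2^{l-1}M<\sqrt n\rho(\theta)\le2^lM$, where $l\ge1$, Lemma~\ref{lem:hellinger} gives $nH(\theta,\theta_n)^2\ge c4^lM^2$ if $M$ is large. By \eqref{eq:modulus} and Markov's inequality, the shell contributes at most $C2^{-l}/M$ to the probability. Sum over $l$.
\end{proof}

\section{Remaining steps for the proof of Proposition~\ref{prop:limit}}
\label{app:limit}

\begin{lemma}[The limit process]
\label{lem:Lambda}
The following hold almost surely. The part of \eqref{eq:poisson} coming from $|u|>R$ converges, is continuous on $|t|\le R/2$, and tends to zero locally uniformly as $R\to\infty$. The process $\Lambda$ is upper semicontinuous, and $\sup_O\Lambda=\sup_{O\cap\Q^k}\Lambda$ for all open $O$. If there is no jump term, or if $m=d$, then $\Lambda$ has at most one maximizer.
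\end{lemma}

\begin{proof}
Let $|t|\le M\le R/2$. By Taylor expansion, the contribution of $R<|u|\le R'$ to \eqref{eq:poisson} is
\[
  -(\alpha-1)t\Bigl\{\sum u_i^{-1}-\int u^{-1}\lambda(u)\diff u\Bigr\}+O\Bigl(M^2\sum u_i^{-2}+M^2\int u^{-2}\lambda(u)\diff u\Bigr).
\]
Since $\alpha<2$, the last integral converges at infinity, and the term in braces is an $L_2$-bounded martingale in $R'$. This proves the first claim. Upper semicontinuity follows from that of $\lambda$.

As a function with values in $[-\infty,\infty)$, the process $\Lambda$ is continuous off the locally finite family of hyperplanes $\{v_j^Th'=u_{ji}\}$, where $u_{ji}$ are the Poisson points of $Z_j$. Given their numbers in a bounded set, these points have a joint density. So, almost surely, hyperplanes with a common point have linearly independent normals. Any $h$ can then be approached within an open cone that lies on a prescribed side of each hyperplane through $h$. Choose the sides on which $\lambda_j$ tends to $\lambda_j(0)$. Along rational points of that cone, $\Lambda$ tends to $\Lambda(h)$. This proves the claim on suprema.

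On $\Ac$ we have $h''=J^{-1}\xi$. Let $Z_j$ not be a jump term. We show that $v_j^Th'$ is constant on $\Ac$. Let $Q$ be a cube on which $|v_j^Th'|\le M$, let $x<x'$ be rational, and put $F=Q\cap\{v_j^Th'\le x\}$ and $F'=Q\cap\{v_j^Th'\ge x'\}$. It suffices to show that the event $\max_F\Lambda=\max_{F'}\Lambda>-\infty$ is null. We isolate a random variable $\zeta$ whose conditional law, given everything else, is continuous.

For the Gaussian type, take $\zeta=B(M)-B(-M)$. On $[-M,M]$, the process $B(t)$ is the sum of $c\zeta\{(M+t)^\alpha-(M-t)^\alpha\}$ and a process independent of $\zeta$. For the Poisson type with $\alpha>1$, let $\zeta$ be the first point beyond $\pm2M$ on a side where $c_\pm>0$. It enters $Z_j$ through $(\alpha-1)\log(1-t/\zeta)$. In both cases, $\partial_\zeta Z_j(t)$ is strictly increasing in $t$. Hence $\max_{F'}\Lambda-\max_F\Lambda$, when both terms are finite, is strictly increasing in $\zeta$, and it vanishes with probability zero.

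Since the $v_j$ span $\R^d$, this settles the case without jump terms. If $m=d$, the terms of \eqref{eq:Lambda} are maximized separately. A jump term is the sum of the non-zero drift $(c_+-c_-)t$ and a step function with values in a fixed countable set. Its maximum is therefore attained at a Poisson point, and its finite values at distinct Poisson points almost surely differ.
\end{proof}

Put $\theta_n(h)=\phi^{-1}(\phi(\theta_n)+D_nh)$ and $\Lambda_n(h)=L_n(\theta_n(h))-L_n(\theta_n)$. Abbreviate $a_j^*=a_j(\theta_n)$ and $\delta_j=\delta_{nj}$. Fix a compact cube $Q\ni0$. By the construction of $\phi$ and $D_n$, we have, uniformly in $h\in Q$,
\begin{equation}
\label{eq:coord}
  t_j(h):=\frac{a_j(\theta_n(h))-a_j^*}{\delta_j}\to v_j^Th',\qquad\sqrt n\{\theta_n(h)-\theta_n\}\to Vh''.
\end{equation}
For $\eps\in(0,1)$, define
\begin{align*}
  N&=\bigcup_{j\text{ Poisson}}\{x:|x-a_j^*|\le\delta_j/\eps\},\\
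  S_h&=\bigcup_{j\text{ Brownian}}\{x:|x-a_j^*|\le\eps\delta_j\text{ or }|x-a_j(\theta_n(h))|\le\eps\delta_j\}.
\end{align*}
Let $\bar f_j$ be as in Lemma~\ref{lem:profile}(b), with $\delta=\delta_j$, and put
\begin{align*}
  g_h&=n^{-1/2}(Vh'')^T\dot r+\sum_{j\text{ Gaussian}}\bigl\{\bar f_j(\point-a_j(\theta_n(h)))-\bar f_j(\point-a_j^*)\bigr\},\\
  A_n(h)&=\sum_{X_i\in N}\log\frac{p_{\theta_n(h)}}{p_{\theta_n}}(X_i)-n\int_N(p_{\theta_n(h)}-p_{\theta_n}).
\end{align*}

The envelope $G=\sup_Q|g_h|$ satisfies, for fixed $\eps$ and every $\eta>0$,
\begin{equation}
\label{eq:lindeberg}
  n\norm G^2=O(1),\qquad n\int_NG^2\to0,\qquad n\int_{\{G>\eta s_*\}}G^2\to0 .
\end{equation}
It suffices to check this for each term of $g_h$. The first two statements follow from Lemma~\ref{lem:profile}(b) and from $|N|\to0$. For the third, note that $s_\theta=s_{\theta_0}+r_\theta$ on the submanifold where all $a_j(\theta)=a_j(\theta_0)$, whose tangent space is the range of $V$. Since $s_\theta\ge0$ and $\norm{s_\theta}=1$, it follows that
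\begin{equation}
\label{eq:score}
  V^T\dot r=0\ \text{ almost everywhere on }\{s_{\theta_0}=0\},\qquad\int V^T\dot r\,s_{\theta_0}=0 .
\end{equation}
As $s_*\to s_{\theta_0}$ in $L_2$, dominated convergence now handles the first term of $g_h$. Let $G_j$ be the envelope of the $j$th term, and write $y=x-a_j^*$. The range $|y|>y_1$ is negligible for every $y_1>0$, and so is the set $\{G_j>\eta f_j(y)/2\}$, both by Lemma~\ref{lem:profile}(b). On the rest of $\{G_j>\eta s_*\}$, we have $s_*<f_j(y)/2$. By Definition~\ref{def:ord}(c), this forces $f_j(y)\le Cn^{-1/2}$ and hence $nG_j^2\le C$. That part contributes at most $Cy_1$, which proves \eqref{eq:lindeberg}.

We write $Y=o_*(1)$ if $\lim_{\eps\downarrow0}\limsup_n\Prob(|Y|>\eta)=0$ for all $\eta>0$.

\begin{lemma}[One-sided approximation]
\label{lem:approx}
We have $\Lambda_n=\tilde\Lambda_n+R_n$ on $Q$, where
\[
  \tilde\Lambda_n(h)=A_n(h)+2W_n(g_h)-2n\norm{g_h}^2,
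\]
where $\sup_Q(R_n)_+=o_*(1)$, and where $R_n(h)=o_*(1)$ for each fixed $h$. If no profile is Brownian, then $\sup_Q|R_n|=o_*(1)$.
\end{lemma}

\begin{proof}
Let $\Delta_h=(s_{\theta_n(h)}-s_*)\ind_{N^c}$ and $q(z)=2z-2\log(1+z)\in[0,\infty]$. On $N^c$, we have $2\Delta_hs_*=p_{\theta_n(h)}-p_{\theta_n}-\Delta_h^2$. Since both densities integrate to one,
\begin{equation}
\label{eq:identity}
  \Lambda_n(h)=A_n(h)+2W_n(\Delta_h)-n\norm{\Delta_h}^2-\sum_{i=1}^nq\Bigl(\frac{\Delta_h}{s_*}(X_i)\Bigr).
\end{equation}
By \eqref{eq:expansion}, we can write $\Delta_h=g_h+b_h+\pi_h$. Here $b_h$ is the sum, over the Brownian profiles, of the spike $\kappa_{\eps\delta_j}$ placed at $a_j(\theta_n(h))$ minus the same spike placed at $a_j^*$. It vanishes off $S_h$. The function $\pi_h$ collects the terms of Poisson type on $N^c$, the error in linearizing $r_{\theta_n(h)}-r_{\theta_n}$ on $N^c$, and $-g_h\ind_N$. By \eqref{eq:envelope}, \eqref{eq:strong}, \eqref{eq:coord} and \eqref{eq:lindeberg}, its envelope $\Pi$ satisfies $\limsup_nn\norm\Pi^2\le C\eps^{2b-1}$ for some $b>1/2$. Lemma~\ref{lem:profile}(d) gives
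\begin{equation}
\label{eq:small}
  \limsup_n\sup_Qn\norm{b_h}^2\le C\eps,\qquad\limsup_n\sup_Qn\int_{S_h}g_h^2\le C\eps\log^2(2/\eps).
\end{equation}
As $n\norm{\Delta_h}^2$ is bounded uniformly in $h$ and $\eps$, we get $n\norm{\Delta_h}^2=n\norm{g_h}^2+o_*(1)$, uniformly on $Q$.

\smallskip\noindent\textit{The linear term.} By \eqref{eq:VC}, $\sup_Q|W_n(\pi_h)|=o_*(1)$. By the variance bound, $W_n(b_h)=o_*(1)$ for fixed $h$, and the same holds for the spikes at the points $a_j^*$. For the moving spikes, use Lemma~\ref{lem:spike} with $\eta=\eps\delta_j$ and $\delta=C\delta_j$. Its bound has limit superior at most $C\eps^{1/4}$. So $\sup_Q\{W_n(b_h)\}_+=o_*(1)$.

\smallskip\noindent\textit{The quadratic term.} Apply \eqref{eq:VC} to the functions $(g_h^2/s_*)\ind_{\{G\le\eta s_*\}\setminus S_h}$, whose envelope is at most $\eta G$. Use \eqref{eq:lindeberg} on $\{G>\eta s_*\}$, let $\eta\downarrow0$, and then use \eqref{eq:small}. The result is
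\[
  \sup_{h\in Q}\Bigl|\sum_{X_i\notin S_h}(g_h/s_*)^2(X_i)-n\norm{g_h}^2\Bigr|=o_*(1).
\]
Moreover, $\max_i(G/s_*)(X_i)=o_\Prob(1)$ by \eqref{eq:lindeberg}, and $\sum_i(\Pi/s_*)^2(X_i)=o_*(1)$ by Markov's inequality. Since $q(z)=z^2\{1+O(z)\}$ as $z\to0$, the observations outside $S_h$ contribute $n\norm{g_h}^2+o_*(1)$ to the sum in \eqref{eq:identity}, uniformly on $Q$. Those in $S_h$ contribute a non-negative amount. For fixed $h$, this amount is $o_*(1)$, because $\sum_{X_i\in S_h}(\Delta_h/s_*)^2(X_i)$ has mean at most $n\int_{S_h}\Delta_h^2=o_*(1)$. Without Brownian profiles, $S_h$ is empty and $b_h=0$.
\end{proof}

\begin{lemma}
\label{lem:conv}
The finite-dimensional distributions of $\Lambda_n$ converge to those of $\Lambda$ in $[-\infty,\infty)$. For compact $F$, finite $T\ni0$ and $x\in\R$,
\begin{equation}
\label{eq:usc}
  \limsup_{n\to\infty}\Prob\Bigl(\sup_F\Lambda_n\ge\max_T\Lambda_n+x\Bigr)\le\Prob\Bigl(\max_F\Lambda\ge\max_T\Lambda+x\Bigr).
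\end{equation}
\end{lemma}

\begin{proof}
Take $Q\supset F\cup T$ and fix $\eps$.

\smallskip\noindent\textit{The Gaussian part.} As in Lemma~\ref{lem:hellinger}, the terms of $\sqrt ng_h$ are asymptotically orthogonal to each other. They are also asymptotically orthogonal to $s_*$, where \eqref{eq:score} is used for the first term. By Lemma~\ref{lem:profile}(a),(d), \eqref{eq:coord} and \eqref{eq:lindeberg}, both $n\int g_hg_{\tilde h}$ and the covariance function of $W_n(g_h)$ converge uniformly to the same continuous function. Together with \eqref{eq:lindeberg} and (T5), these are the conditions of the central limit theorem for VC classes changing with $n$ \citep[Theorem~2.11.22]{VW96}; a quantile transformation makes the underlying law independent of $n$. Thus $W_n(g_h)$ converges weakly in $\ell^\infty(Q)$ to the continuous Gaussian process
\[
  \tfrac12\xi^Th''+\sum_{j\text{ Gaussian}}B_{j,\eps}(v_j^Th'),
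\]
whose terms are independent. If $f_j$ is not Brownian, $B_{j,\eps}=B_j$ is a fractional Brownian motion of index $\alpha_j$. Otherwise $B_{j,\eps}(t)=B_j(t)-Y_\eps(t)+Y_\eps(0)$, where, for a white noise $W$,
\[
  B_j(t)=\int\{\psi(u-t)-\psi(u)\}\diff W(u),\qquad Y_\eps(t)=\int\kappa^\circ((u-t)/\eps)\diff W(u).
\]
Here $B_j$ is a Brownian motion, since $n\omega_j(\delta_jt)\to|t|$. The process $Y_\eps$ has the law of $\sqrt\eps\,Y_1(\point/\eps)$. The stationary Gaussian process $Y_1$ has increments of variance $O(|t|\log^2|t|)$ as $t\to0$, so it is continuous and $\E\sup_{[0,1]}Y_1^4<\infty$. Hence $\E\sup_{|t|\le M}Y_\eps(t)^4=O(\eps)$.

\smallskip\noindent\textit{The Poisson part.} For $j$ of Poisson type, Definition~\ref{def:ord}(c) gives
\begin{equation}
\label{eq:near}
  \sqrt{n\delta_j}\,s_{\theta_n(h)}(a_j^*+\delta_ju)=\psi_{nj}(u-t_j(h))+O(\delta_j^{1/2}),
\end{equation}
uniformly in $h\in Q$ and $|u|\le1/\eps$. Take $h=0$ and use Lemma~\ref{lem:profile}(c). The points $(X_i-a_j^*)/\delta_j$ in $[-1/\eps,1/\eps]$ converge in law to independent Poisson processes with intensities $\lambda_j$. They do so jointly with, and independently of, the Gaussian part. Indeed, let $\zeta_1$ be a fixed linear combination of the centred variables $(g_h/s_*)(X_1)$, and let $\zeta_2$ be a real function of $X_1$ that vanishes off $N$. By \eqref{eq:lindeberg},
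\[
  n|\E(e^{\mathrm i\zeta_1}-1)(e^{\mathrm i\zeta_2}-1)|\le2\{n\E\zeta_1^2\ind_N(X_1)\}^{1/2}\{n\Prob(X_1\in N)\}^{1/2}\to0,
\]
so the joint characteristic function of the corresponding sums factorizes in the limit.

\smallskip\noindent\textit{Passage to the limit.} Let $\Lambda_\eps$ be obtained from $\Lambda$ by stopping \eqref{eq:poisson} at $R=1/\eps$ and by replacing $2B_j(t)-2|t|^{\alpha_j}$ with $2B_{j,\eps}(t)-2\operatorname{Var}B_{j,\eps}(t)$. Pass to an almost sure representation of the joint convergence just proved \citep[Theorem~1.10.4]{VW96}. By \eqref{eq:near} and Lemma~\ref{lem:profile}(c), the integral in $A_n$ converges uniformly on $Q$, and $\limsup\tilde\Lambda_n(h_n)\le\Lambda_\eps(h)$ whenever $h_n\to h$. For fixed $h$, almost surely no Poisson point equals $v_j^Th'$, so $\tilde\Lambda_n(h)\to\Lambda_\eps(h)$. Both claims of the lemma therefore hold for $\tilde\Lambda_n$ and $\Lambda_\eps$.

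By Lemma~\ref{lem:Lambda} and the bound on $Y_\eps$, the process $\Lambda$ is the sum of $\Lambda_\eps$ and a term that tends to zero uniformly on $Q$, in probability, as $\eps\downarrow0$. Lemma~\ref{lem:approx} now gives the first claim. It also gives \eqref{eq:usc} with $x-\eta$ in place of $x$ on the right-hand side, for every $\eta>0$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The properties of $D_n$ follow from Lemma~\ref{lem:profile}(a). By regular variation, the set $\{\theta\in U:\sqrt n\rho(\theta)\le M\}$ is contained in $\theta_n(Q)$ for some cube $Q$ and all large $n$. Given $\eta>0$, Lemma~\ref{lem:rate} therefore provides a cube $Q$ such that
\begin{equation}
\label{eq:tail}
  \limsup_{n\to\infty}\Prob\bigl(\sup\{\Lambda_n(h):h\notin Q,\ \theta_n(h)\in U\}\ge-1\bigr)\le\eta .
\end{equation}
Hence $\hat h_n$ is tight, and the Hellinger rate follows from Lemmas~\ref{lem:hellinger} and~\ref{lem:rate}. By finite-dimensional convergence and Lemma~\ref{lem:Lambda}, we also have $\Prob(\sup_{Q^c}\Lambda>-1)\le\eta$. Since $\Lambda(0)=0$ and $\Lambda$ is upper semicontinuous, $\Ac$ is almost surely non-empty and compact.

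Let $M_n=\sup_UL_n-L_n(\theta_n)$. By \eqref{eq:tail} and by \eqref{eq:usc} with $F=Q$ and $T=\{0\}$, we have $\limsup\Prob(M_n\ge x)\le\Prob(\max\Lambda\ge x)$. Conversely, $\liminf\Prob(M_n>x)\ge\Prob(\max_T\Lambda>x)$ for finite $T$, and the right-hand side tends to $\Prob(\max\Lambda>x)$ as $T\uparrow\Q^k$. This proves \eqref{eq:LR}.

For closed $F$, finite $T\ni0$ and $x>0$, inequalities \eqref{eq:tail} and \eqref{eq:usc} give
\[
  \limsup_{n\to\infty}\Prob(\hat h_n\in F)\le\eta+\Prob\Bigl(\max_{F\cap Q}\Lambda\ge\max_T\Lambda-x\Bigr).
\]
As $T\uparrow\Q^k$ and $x\downarrow0$, the last probability decreases to $\Prob(\Ac\cap F\cap Q\ne\emptyset)$. Since $\eta$ was arbitrary, \eqref{eq:argmax} follows. The uniqueness statement is part of Lemma~\ref{lem:Lambda}, and the portmanteau theorem then gives $\hat h_n\dto\operatorname{argmax}\Lambda$.
\end{proof}

\end{document}
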